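\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\noindent{\sf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\prob}{\mathrm{Prob}\,}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\title{Exact Dimension Bounds for Projections with\\ Binary, Sparse or Prescribed Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A projection matrix is cheap to store and apply when its entries are binary or mostly zero. We determine exactly what such restrictions cost in target dimension. Fix a distortion $\epsilon$ and let $(\log n)^2\le d\le n^{o(1)}$. Embedding an arbitrary set of $n$ points of $\RR^d$ by a matrix whose entries have limiting histogram $\mu$ takes $(2+o(1))\log n/\cC(\epsilon,\kappa)$ dimensions. Here $\cC$ is explicit, and $\kappa$ is the ratio of the variance of $\mu$ to its sub-Gaussian variance proxy. The lower bound holds for every arrangement of the entries, even one chosen after seeing the data, and independent entries attain it. This gives the exact trade-off between density and dimension, both for real and for binary matrices. The two models of Li and Zhang are optimal among binary projections at every density. Above a critical density, about $1\%$ for $\epsilon=0.1$, they are optimal among all linear maps.
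\end{abstract}

\section{Introduction}

Linear dimension reduction replaces a finite set $V\subset\RR^d$ by its image under a matrix with few rows. We say that $A\in\RR^{m\times d}$ \emph{$\epsilon$-preserves} $V$ if
\begin{equation}\label{jl}
(1-\epsilon)\|x\|^2\le \tfrac1m\|Ax\|^2\le(1+\epsilon)\|x\|^2
\end{equation}
for every difference $x$ of two points of $V$. For $n$ points, a Gaussian matrix does this with $m=O(\epsilon^{-2}\log n)$. Motivated by the insect olfactory circuit, Li and Zhang \cite{lz} proposed to use a sparse $0$-$1$ matrix instead, corrected by a multiple of the all-ones matrix. They observed that it can be as accurate as a Gaussian matrix, although their dimension bounds are much larger when the density is small. This raises three questions. How sparse can a binary matrix be before anything is lost? How much is lost after that? Would a better sparsity pattern, or signed real weights, help?

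We answer all three for worst-case data, with exact leading constants. Throughout, $\epsilon\in(0,1)$ and the density $p$ are fixed, $n\to\infty$, and
\begin{equation}\label{range}
(\log n)^2\le d\le n^{o(1)}.
\end{equation}
Our main result, Theorem~\ref{thm:lower}, is a lower bound for arbitrary matrices. There is a single set of $n$ points on which no matrix does asymptotically better than a matrix with independent entries drawn from the same histogram. The best possible dimension depends on that histogram only through one number $\kappa\in[0,1]$, and logarithmic dimension is possible exactly when the histogram is sub-Gaussian. An optimization over matrices thus becomes an optimization over distributions on the line, which we solve for sparse and for binary matrices in Theorem~\ref{thm:classes}.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} develops the matching upper and lower bounds, Section~\ref{sec:eval} evaluates the resulting formula, and Section~\ref{sec:conc} concludes. Four lemmas are proved in the appendix.

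\section{Related Work}\label{sec:related}

\subsection{Random projection}

The dimension $O(\epsilon^{-2}\log n)$ is due to Johnson and Lindenstrauss \cite{jl}. Its order is optimal in our range \cite{ln16,ln17}; see \cite{jain} for the full range of parameters. For data-oblivious maps with failure probability $\delta$ and unrestricted entries, Burr, Gao and Knoll \cite{bgk} found the threshold $(4+o(1))\epsilon^{-2}\log(1/\delta)$ as $\epsilon,\delta\to0$.

Achlioptas \cite{ach} obtained the Gaussian guarantee with independent ternary entries of density $1/3$. No sparser law has variance proxy equal to its variance \cite{gp}. Sparser ternary matrices were studied in \cite{lhc}. Kane and Nelson \cite{kn} achieved the optimal order of dimension with $O(\epsilon^{-1}\log n)$ nonzeros per column, which is optimal up to a factor $\log(1/\epsilon)$ \cite{nn}. Sk\'orski \cite{sk} showed that their matrices reach the constant of \cite{bgk} when $\epsilon/p\to0$.

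The closest work is that of H{\o}gsgaard, Kamma, Larsen, Nelson and Schwiegelshohn \cite{hklns}, who also consider $d\ll n$. For $m=O(\epsilon^{-2}\log n)$ they show that
\[
O\!\left(\frac{\log n}{\epsilon\log(1/\epsilon)}+\frac{\log^{2/3}n\,\log^{1/3}d}{\epsilon}\right)
\]
nonzeros per column suffice, and that the first term is necessary. These bounds leave unspecified constant factors in both sparsity and dimension, so they do not determine whether a given density costs any dimension. We know of no earlier exact trade-off, and of no earlier lower bound in terms of a general histogram.

\subsection{Sparse binary projection}

Sparse binary matrices model the olfactory circuit of the fly \cite{dsn}; a related biological constraint, sign-consistency, is studied in \cite{agms}. Let $0<p\le1/2$ and let $E$ be the all-ones matrix. Let $W_B$ have independent Bernoulli$(p)$ entries. Let $W_F$ have independent rows, each uniform among the $0$-$1$ vectors with $c=\lfloor pd\rfloor$ ones. The \emph{Bernoulli} and \emph{fixed-sparsity} models of \cite{lz} are
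\[
A_B=\frac{W_B-pE}{\sqrt{p(1-p)}},\qquad
A_F=\sqrt{\frac{d(d-1)}{c(d-c)}}\,(W_F-cqE),\qquad
q=\frac1d\left(1+\sqrt{\frac{d-c}{c(d-1)}}\right).
\]
The dimensions proved sufficient there are $16(1-p)\log n/(\epsilon^2p^2)$ and $40\log n/(\epsilon^2p(1-p)^2)$, for $\epsilon\le 8/(dp)$ and $\epsilon\le20/c$ respectively. The variance of $\|A_Bx\|^2$ is shown to be smaller than the Gaussian one when $p>(3-\sqrt3)/6$.

We will need the exact variance proxy of a Bernoulli variable.

\begin{lemma}[Kearns and Saul \cite{ks}; see \cite{bk} for a proof]\label{lem:ks}
If $\xi$ is Bernoulli$(p)$ with $0<p<1/2$, then for all real $t$,
\[
\log\ex\, e^{t(\xi-p)}\le\frac{(1-2p)\,t^2}{4\log((1-p)/p)},
\]
with equality at $t=2\log((1-p)/p)$. For $p=1/2$ the bound is $t^2/8$.
\end{lemma}

\subsection{Techniques}

Several ingredients of our proofs have earlier sources. Controlling all possible heavy parts of a vector by one union bound comes from \cite{hklns}. So does testing a matrix on sums of columns that agree in some rows, which builds on \cite{nn}. Random test vectors with a union bound over matrices were used in \cite{ln16}. The passage from entropy inequalities to exponential moments is the duality of Bobkov and G\"otze \cite{bg}. Appendix~\ref{app:steer} discretizes the F\"ollmer drift between two Gaussian laws (see \cite{lehec}) and analyzes it by Lindeberg's replacement method. A similar transition, from a Gaussian mechanism to a localized one governed by the variance proxy, was found for the top eigenvalue of Wigner matrices in \cite{agh}.

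\section{Optimal Distance-Preserving Projection Models}\label{sec:model}

\subsection{Index and capacity}

The \emph{histogram} of $A=(a_{rj})$ is the law of a uniformly chosen entry. For a law $\mu$ with mean zero and variance $v\in(0,\infty)$, define its \emph{index}
\[
\kappa(\mu)=\inf_{t\ne0}\frac{v\,t^2}{2\log\int e^{tz}\,d\mu(z)}\in[0,1].
\]
The index is invariant under scaling and is positive exactly when $\mu$ is sub-Gaussian. Gaussian laws have index $1$. By Lemma~\ref{lem:ks}, the centered Bernoulli law has index
\begin{equation}\label{kb}
\kappa_B(p)=\frac{2p(1-p)}{1-2p}\log\frac{1-p}{p}
=1-\sum_{j\ge1}\frac{2(1-2p)^{2j}}{4j^2-1},
\end{equation}
which increases on $(0,1/2]$ to $\kappa_B(1/2)=1$. The law with masses $p/2,\,1-p,\,p/2$ at $-1,0,1$ has index
\begin{equation}\label{kS}
\kappa_S(p)=\inf_{t>0}\frac{p\,t^2}{2\log(1-p+p\cosh t)}.
\end{equation}

Let $I(t)=\frac12(t-1-\log t)$ be the chi-square rate function, and put
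\begin{equation}\label{Ik}
I_\kappa(t)=\sup_{\lambda<\kappa/2}\left[\lambda t+\tfrac12\log(1-2\lambda)\right]
=\begin{cases}I(t),&(1-\kappa)t\le1,\\[2pt]
\frac12\left(\kappa t+\log(1-\kappa)\right),&(1-\kappa)t>1.\end{cases}
\end{equation}
Differentiation shows that, for $t\ge1$,
\begin{equation}\label{Imin}
I_\kappa(t)=\min_{1\le T\le t}\left[I(T)+\tfrac\kappa2(t-T)\right].
\end{equation}
The two terms describe two ways of stretching a vector. All $m$ output coordinates can grow together, at cost $I(T)$, or a single coordinate can become very large, at a linear cost.

Write $\Delta=(1+\epsilon)/(1-\epsilon)$. The function $t\mapsto I(t)-I_\kappa(\Delta t)$ is strictly decreasing on $[1/\Delta,1]$. It is positive at $1/\Delta$ and nonpositive at $1$. Let $\tau$ be its unique zero, and define the \emph{capacity}
\begin{equation}\label{cap}
\cC(\epsilon,\kappa)=I(\tau)=I_\kappa(\Delta\tau).
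\end{equation}
By \eqref{Imin}, the capacity is continuous, nondecreasing in $\kappa$, and zero exactly when $\kappa=0$.

\subsection{Concentration bounds}

Let $A$ have independent entries with a law $\mu$ of mean zero, variance one and index $\kappa>0$. For a vector such as $x=e_1$, the tails of $\|Ax\|^2$ can be much heavier than the Gaussian ones. Under \eqref{range}, however, all such behavior can be removed by discarding a single unlikely event.

\begin{lemma}\label{lem:mgf}
Let $m\to\infty$ with $\log d=o(m)$, and fix $\lambda<\kappa/2$ and $\eta>0$. There is an event $G$ of probability $1-o(1)$ such that, for all $x\in\RR^d$ and $s\in\RR$ with $\|x\|^2+s^2=1$,
\[
\ex\left[1_G\exp\left(\lambda\|Ax+s\one\|^2\right)\right]\le(1-2\lambda)^{-m/2}e^{\eta m}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:mgf}. The shift $s$ will be needed for the fixed-sparsity model.

Let $\alpha'<\cC(\epsilon,\kappa)$. Apply the lemma with one negative and one positive $\lambda$, nearly optimal in \eqref{Ik} for $t=\tau$ and $t=\Delta\tau$ respectively, and let $G$ be the intersection of the two events. Markov's inequality gives
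\begin{equation}\label{tail}
\prob\left\{G\text{ holds and }\tfrac1m\|Ax+s\one\|^2\notin[\tau,\Delta\tau]\right\}\le2e^{-\alpha'm}.
\end{equation}
This yields the upper bound.

\begin{theorem}\label{thm:upper}
Assume \eqref{range}. Let $0<\alpha<\cC(\epsilon,\kappa(\mu))$ and $m=\lceil 2\alpha^{-1}\log n\rceil$. For any set $V$ of $n$ points in $\RR^d$, the matrix $\sqrt{(1-\epsilon)/\tau}\,A$ $\epsilon$-preserves $V$ with probability $1-o(1)$.
\end{theorem}

\begin{pf}
Take $\alpha<\alpha'<\cC(\epsilon,\kappa)$ and apply \eqref{tail} with $s=0$ to every normalized difference. The probability of failure is at most $\prob(G^c)+n^2e^{-\alpha'm}=o(1)$.
\end{pf}

In particular, the theorem applies to $A_B$, with $\kappa=\kappa_B(p)$.

\subsection{Fixed-sparsity projection matrices}

Prescribing the number of ones in each row costs nothing.

\begin{theorem}\label{thm:fixed}
Assume \eqref{range}. Let $0<\alpha<\cC(\epsilon,\kappa_B(p))$ and $m=\lceil2\alpha^{-1}\log n\rceil$. There is a constant multiple of $A_F$ that $\epsilon$-preserves any given set of $n$ points with probability $1-o(1)$.
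\end{theorem}

\begin{pf}
Write each normalized difference as $x-s\one/\sqrt d$, where $x\perp\one$ and $\|x\|^2+s^2=1$. The definition of $q$ gives $A_F\one/\sqrt d=-\one$. The image of the difference is therefore $A_Fx+s\one$, which we compare with $A_Bx+s\one$.

For each row $r$, draw a uniform ordering of $[d]$ and an independent Binomial$(d,p)$ variable $N_r$. Put the ones of $W_F$ in the first $c$ positions and those of $W_B$ in the first $N_r$ positions. By Hoeffding's inequality, with probability $1-o(1)$ all the numbers $\pi_r=|N_r-c|/d$ are at most $d^{-1/3}$. Condition on such values of the $N_r$.

The coordinates $\zeta_r$ of $(W_F-W_B)x$ are then independent. Up to sign, $\zeta_r=\sum_j(1_{j\in D}-\pi_r)x_j$ for a uniform set $D$ of size $\pi_rd$. The indicators $1_{j\in D}$ are negatively associated \cite{jp}, so the exponential moment of a combination with coefficients of one sign is at most its value for independent indicators. Separate the positive and negative $x_j$ by the Cauchy--Schwarz inequality and use Lemma~\ref{lem:ks}. This gives $\ex\, e^{t\zeta_r}\le e^{\omega t^2}$ with $\omega=O(1/\log d)$.

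Integrating over a Gaussian $t$, we get $\ex\, e^{\Lambda\zeta_r^2}\le(1-4\Lambda\omega)^{-1/2}\le2$ for any fixed $\Lambda>0$ and large $n$. For any fixed $\eta>0$, a large enough $\Lambda$ thus gives
\[
\prob\left\{\|(W_F-W_B)x\|^2>\eta m\right\}\le2^me^{-\Lambda\eta m}\le n^{-3}.
\]
Hence the maximum of $\|(W_F-W_B)x\|/\sqrt m$ over all differences tends to zero in probability.

Now choose $\epsilon'<\epsilon$ with $\alpha<\cC(\epsilon',\kappa_B(p))$, and apply \eqref{tail} for $\epsilon'$ to all the vectors $A_Bx+s\one$. We have $Ex=0$, and the ratio of the normalizing constants of $A_F$ and $A_B$ tends to $1$. So, with probability $1-o(1)$, replacing $A_B$ by $A_F$ moves each of these vectors by $o(\sqrt m)$. The gap between $\epsilon'$ and $\epsilon$ absorbs this change.
\end{pf}

\subsection{Arbitrary projection matrices}

We now let $A$ be any matrix, with columns $a_1,\dots,a_d$. We test it on the random vectors
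\[
X_k=e_{J_1}+\dots+e_{J_k},\qquad J_1,\dots,J_k\text{ independent and uniform in }[d].
\]
First, $n$ points are enough to enforce these tests down to probability about $n^{-2}$.

\begin{lemma}\label{lem:set}
Assume \eqref{range}. For large $n$ there is a set $V_n\subset\RR^d$ of $n$ points, containing $0,e_1,\dots,e_d$, with the following property. If a matrix $A$, with any number of rows, $\epsilon$-preserves $V_n$, then
\[
\prob\{X_k\text{ violates \eqref{jl}}\}<d^{20}n^{-2}\qquad\text{for all }1\le k\le d.
\]
\end{lemma}

Second, a matrix that passes the tests has some regularity in every direction.

\begin{lemma}\label{lem:four}
Fix $\alpha>0$, and let $m\to\infty$ with $m^2=O(d)$. Suppose that $\|a_j\|^2\le2m$ for all $j$, and that each $X_k$ with $k\le d$ violates \eqref{jl} with probability less than $e^{-\alpha m}$. Then there is a constant $K$, independent of $m$, such that
\begin{equation}\label{four}
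\frac1d\sum_j\langle u,a_j\rangle^4\le K\|u\|^4\qquad\text{for all }u\in\RR^m.
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:set}. The third lemma is the main step. It says that after any bounded reweighting of the columns, their sums still deviate at least as easily as Gaussian vectors, both upwards and downwards. The sum has only $\gamma m$ terms in dimension $m$, with $\gamma$ arbitrarily small, and no independence between the rows is assumed.

\begin{lemma}\label{lem:steer}
Let $m\to\infty$ with $m=o(d)$, and suppose that $\|a_j\|^2\le2m$ and \eqref{four} hold. Let $Q$ be a distribution on $[d]$ with $\max_jQ(j)=O(1/d)$, and put
\[
b=\sum_jQ(j)a_j,\qquad\theta=\frac1m\sum_jQ(j)\|a_j\|^2,\qquad H=\sum_jQ(j)\log(dQ(j)).
\]
Fix $\gamma,T,\eta>0$ and let $k=\lceil\gamma m\rceil$. For all large $m$,
\[
\prob\left\{\left|\frac{\|AX_k\|^2}{m\|X_k\|^2}-T\theta-\gamma\|b\|^2\right|\le\eta\right\}
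\ge e^{-m\,(I(T)+\gamma H+\eta)}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:steer}. Together, the three lemmas give the converse of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Assume \eqref{range} and fix $\alpha_0>0$. Suppose that, for infinitely many $n$, a matrix $A_n$ with $m\le2\alpha_0^{-1}\log n$ rows $\epsilon$-preserves $V_n$. Then the histograms of the $A_n$ are tight. Each of their weak limit points $\mu$ has mean zero and finite positive variance, and satisfies
\[
\alpha_0\le\cC(\epsilon,\kappa(\mu)).
\]
\end{theorem}

\begin{pf}
Since $0,e_j\in V_n$, we have $\|a_j\|^2\le2m$, which gives tightness. Pass to a subsequence along which the histograms converge to $\mu$. The $d$ vectors $a_j/\sqrt m$ are bounded and pairwise at distance at least $\sqrt{2(1-\epsilon)}$, so $m\to\infty$.

Fix $0<\alpha<\alpha_0$. By \eqref{range}, we have $m^2=O(d)$ and eventually $d^{20}n^{-2}\le e^{-\alpha m}$. Lemmas~\ref{lem:set} and~\ref{lem:four} therefore give \eqref{four}.

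Consider any sequence of distributions $Q$ as in Lemma~\ref{lem:steer}. The numbers $\theta$, $H$ and $\|b\|^2$ are bounded. Pass to a subsequence along which they converge, and call the limits $\theta$, $H$ and $\beta$. Then, for $T,\gamma>0$,
\begin{equation}\label{key}
I(T)+\gamma H<\alpha\quad\Longrightarrow\quad1-\epsilon\le T\theta+\gamma\beta\le1+\epsilon.
\end{equation}
Otherwise Lemma~\ref{lem:steer} with a small $\eta$ would make $X_k$ violate \eqref{jl} with probability larger than $e^{-\alpha m}$.

Let $t_0<1$ solve $I(t_0)=\alpha$, and put $\theta_0=(1-\epsilon)/t_0$. Letting $\gamma\downarrow0$ and then $T\downarrow t_0$ in \eqref{key} shows that $\theta\ge\theta_0$, whatever $Q$ is.

Next fix $T\ge1$ with $I(T)<\alpha$. Since $1+\epsilon=\theta_0\Delta t_0$, the upper inequality in \eqref{key} gives $\gamma\beta\le\theta_0(\Delta t_0-T)$ whenever $\gamma H<\alpha-I(T)$. Hence $\Delta t_0\ge T\ge 1$, and
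\begin{equation}\label{transport}
\beta\le2\sigma^2H,\qquad\text{where }\sigma^2=\frac{\theta_0(\Delta t_0-T)}{2(\alpha-I(T))}.
\end{equation}
If $H=0$, this follows by letting $\gamma\to\infty$. Note that $\sigma$ does not depend on $Q$.

We now choose $Q$. Fix $s\in\RR$ and $R>0$. Let $r$ be a row that maximizes $M=\frac1d\sum_je^{\min(sa_{rj},R)}$, and put $Q(j)=e^{\min(sa_{rj},R)}/(dM)$. Averaging over the rows and using Jensen's inequality gives $M\ge e^{-\sqrt2|s|}$, so $Q(j)=O(1/d)$. For each $n$,
\[
\log M=\sum_jQ(j)\min(sa_{rj},R)-H\le|s|\,\|b\|-H.
\]
By \eqref{transport}, every limit point of the right side is at most $\sup_{H\ge0}(|s|\sigma\sqrt{2H}-H)=\sigma^2s^2/2$. Also, $M$ is at least the integral of $e^{\min(sz,R)}$ against the histogram. Letting $n\to\infty$ and then $R\to\infty$, we obtain
\[
\int e^{sz}\,d\mu(z)\le e^{\sigma^2s^2/2}\qquad\text{for all }s\in\RR.
\]

In particular, $\mu$ has mean zero. By \eqref{four}, the histograms have bounded fourth moments. The variance of $\mu$ is therefore the limit $\theta$ for the uniform $Q$, and so is at least $\theta_0$. Thus $\kappa=\kappa(\mu)$ satisfies $\kappa\sigma^2\ge\theta_0$, that is,
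\[
\alpha\le I(T)+\tfrac\kappa2(\Delta t_0-T).
\]
This is trivially true also for those $T\in[1,\Delta t_0]$ with $I(T)\ge\alpha$. By \eqref{Imin}, it follows that $I(t_0)=\alpha\le I_\kappa(\Delta t_0)$. Hence $t_0\ge\tau$ and $\alpha\le\cC(\epsilon,\kappa)$. Finally, let $\alpha\uparrow\alpha_0$.
\end{pf}

\subsection{Comparison of models}

For a class of matrices, let $m^*$ be the least $m$ such that every set of $n$ points in $\RR^d$ is $\epsilon$-preserved by some $m\times d$ matrix in the class. The matrix may depend on the points.

\begin{theorem}\label{thm:classes}
Assume \eqref{range}. Then
\[
m^*=(2+o(1))\,\frac{\log n}{\cC(\epsilon,\kappa)}
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] All real matrices, with $\kappa=1$. Gaussian matrices attain the bound.
\item[(b)] Real matrices with at most $pmd$ nonzero entries, $0<p\le1$, with $\kappa=\kappa_S(p)$. Independent symmetric ternary entries attain the bound.
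\item[(c)] Matrices $\lambda W-\lambda'E$, where $\lambda,\lambda'\in\RR$ and $W$ is binary with at most $pmd$ ones, $0<p\le1/2$, with $\kappa=\kappa_B(p)$. Both models of \cite{lz}, suitably scaled, attain the bound.
\end{enumerate}
The same holds if the density bound is imposed on every row and every column.
\end{theorem}

\begin{pf}
The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:fixed}. For independent entries we use a density $p'<p$, so that with probability $1-o(1)$ all rows and columns have density at most $p$. We then let $p'\uparrow p$. This is allowed because $\kappa_B$ is continuous and \eqref{kS} gives $\kappa_S(p')\ge(p'/p)\kappa_S(p)$.

For the lower bounds, it suffices to show that every limit $\mu$ in Theorem~\ref{thm:lower} has index at most the stated $\kappa$. This is clear in case (a).

In case (b), $\mu(\{0\})\ge1-p$. Scale $\mu$ to variance one. H\"older's inequality gives $\int z^{2j}d\mu\ge p^{1-j}$ for $j\ge1$, so
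\[
e^{t^2/(2\kappa(\mu))}\ge\int\cosh(tz)\,d\mu(z)\ge1-p+p\cosh(t/\sqrt p).
\]
Hence $\kappa(\mu)\le\kappa_S(p)$.

In case (c), $\mu$ is supported on at most two points. Since its variance is positive, it has exactly two atoms, and one of them has mass $p'\le p$. Since its mean is zero, it is a scaled centered Bernoulli law. So $\kappa(\mu)=\kappa_B(p')\le\kappa_B(p)$.
\end{pf}

\section{Evaluation}\label{sec:eval}

\subsection{General setting}

We now evaluate the formula of Theorem~\ref{thm:classes}. All values are limits as $n\to\infty$; no experiments are involved. For $\kappa=1$, equation \eqref{cap} has the solution $\tau_1=\log\Delta/(\Delta-1)$. By \eqref{Ik},
\[
\cC(\epsilon,\kappa)=\cC(\epsilon,1)\quad\text{if and only if}\quad
\kappa\ge\kappa_*(\epsilon):=1-\frac{\Delta-1}{\Delta\log\Delta}.
\]

\subsection{Comparison of densities}

Let $p_*(\epsilon)$ solve $\kappa_B(p_*)=\kappa_*(\epsilon)$. For $p\ge p_*$, binary matrices of density $p$ need asymptotically no more rows than the best dense real matrix. For $p<p_*$, they need more by a factor bounded away from $1$, whatever their pattern. Some rounded values follow.

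\begin{center}
\begin{tabular}{lcccc}
\toprule
distortion $\epsilon$ & $0.05$ & $0.1$ & $0.2$ & $0.5$\\
\midrule
critical index $\kappa_*$ & $0.048$ & $0.094$ & $0.178$ & $0.393$\\
critical binary density $p_*$ & $0.0045$ & $0.010$ & $0.023$ & $0.070$\\
$m^*/\log n$ for $p\ge p_*$ & $3195$ & $795$ & $195$ & $27$\\
\bottomrule
\end{tabular}
\end{center}

These densities are far below both the value $1/3$ of \cite{ach} and the variance threshold $(3-\sqrt3)/6\approx0.21$ of \cite{lz}. On the other hand, the smaller variance found in \cite{lz} does not reduce the leading term of the worst-case dimension.

\subsection{Comparison of signed and binary weights}

As $p\to0$, both indices are asymptotic to $2pL$, where $L=\log(1/p)$. For $\kappa_B$ this is immediate from \eqref{kb}. For $\kappa_S$, consider $t^{-2}\log(1-p+p\cosh t)$. It is at most $\sqrt p$ for $t\le L/2$, and at most $t^{-2}(\log2+(t-L)_+)\le(1+o(1))/(4L)$ for $t\ge L/2$. The last bound is attained asymptotically at $t=2L$. So in the sparse limit, signed real weights save only a vanishing fraction of the nonzero entries.

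Now let $\epsilon\to0$ with $\kappa=z\epsilon$ and $0<z\le1$, and write $\tau=1-u\epsilon$. Equation \eqref{cap} becomes $u^2=2z(2-u)-z^2+o(1)$, so $u\to2\sqrt z-z$. The dimension is asymptotic to $u^{-2}$ times the unrestricted optimum $8\epsilon^{-2}\log n$, and $p\sim z\epsilon/(2\log(1/\epsilon))$. Therefore, if the dimension may be $F>1$ times the unrestricted optimum, the least number of nonzeros per column is asymptotic to
\[
\frac{4}{\left(1+\sqrt{1-F^{-1/2}}\right)^2}\cdot\frac{\log n}{\epsilon\log(1/\epsilon)},
\]
for signed and binary matrices alike. This is the exact curve behind the order of magnitude found in \cite{hklns}.

\subsection{Comparison of other histograms}

A histogram of density $p$ with Gaussian nonzero entries has index $p$. For small $p$ this is worse than binary weights by a factor of about $2\log(1/p)$, and no rearrangement of the entries recovers the loss. A histogram that is not sub-Gaussian, such as a Laplace or a centered log-normal law, has index zero. By Theorem~\ref{thm:lower}, matrices with such a limiting histogram can preserve $V_n$ only if $m/\log n\to\infty$.

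\section{Conclusion}\label{sec:conc}

In the range \eqref{range}, the best worst-case dimension attainable with a given histogram of entries is determined by its index, and independent entries attain it. This settles the trade-off between density and dimension in that range, and shows that the models of Li and Zhang are optimal among binary projections.

The results concern linear maps and fixed $\epsilon$ and $p$, and we give no rate of convergence. Some upper bound on $d$ is necessary. A linear map on the span of the differences of $n$ points can be written using fewer than $n$ input coordinates, so a bound on the total density of a real matrix costs nothing once $d\ge n/p$. We leave open the exact trade-off when $d$ is a fixed power of $n$.

\appendix

\section{Proof of Lemma~\ref{lem:mgf}}\label{app:mgf}

In this section $C$ denotes constants depending only on $\mu$ and $\lambda$. Let $a$ be a row of $A$. For $\|u\|^2=v\le1$, put
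\[
\phi_u(h)=\log\ex\, e^{\lambda(h+\langle a,u\rangle)^2},\qquad
\psi_v(h)=-\tfrac12\log(1-2\lambda v)+\frac{\lambda h^2}{1-2\lambda v}.
\]
Thus $\psi_v$ is the value of $\phi_u$ for a Gaussian row. Let $\mathsf N$ be standard normal. For $0<\lambda'<\kappa/2$, the identity $e^{\lambda'z^2}=\ex\, e^{\sqrt{2\lambda'}z\mathsf N}$ and the definition of $\kappa$ give
\begin{equation}\label{ui}
\ex\, e^{\lambda'(h+\langle a,u\rangle)^2}\le(1-2\lambda'/\kappa)^{-1/2}\exp\frac{\lambda'h^2}{1-2\lambda'/\kappa}.
\end{equation}
Hence $\phi_u(h)-\psi_v(h)\le C(1+h^2)$. For $\lambda\le0$ this follows instead from $\phi_u\le0$.

Choose $R\ge1$ such that
\[
\ex\,(|\langle a,x\rangle+s|-R)_+^2\le\eta\qquad\text{whenever }\|x\|^2+s^2\le1.
\]
This is possible because the fourth moments of $\langle a,x\rangle+s$ are uniformly bounded.

Along any sequence with $\|u\|_\infty\to0$ and $\|u\|^2\to v$, Lindeberg's theorem shows that $\langle a,u\rangle$ converges in law to $N(0,v)$. Inequality \eqref{ui} with $\lambda'>\max(\lambda,0)$ supplies uniform integrability. By compactness, there is $\rho>0$, independent of $d$, such that $\phi_u(h)\le\psi_v(h)+\eta$ whenever $|h|\le2R$ and $\|u\|_\infty\le\rho$. For $|h|>2R$ we have $1+h^2\le8(|h|-R)^2$. Therefore
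\begin{equation}\label{phi}
\phi_u(h)\le\psi_v(h)+\eta+C(|h|-R)_+^2\qquad\text{for all }h,\text{ if }\|u\|_\infty\le\rho.
\end{equation}

For $D\subset[d]$ with $|D|\le\rho^{-2}$, let $G_D$ be the following event, which depends only on the columns in $D$. For every $x$ supported on $D$ and every $s$ with $\|x\|^2+s^2\le1$, the vector $h=Ax+s\one$ satisfies
\[
\Big|\frac1m\sum_rf(h_r)-\ex f(h_1)\Big|\le\eta\qquad\text{for both }f(z)=z^2\text{ and }f(z)=(|z|-R)_+^2.
\]
For a single pair $(x,s)$ and tolerance $\eta/2$, the failure probability is $e^{-\Omega(m)}$, by Bernstein's inequality for sub-exponential variables. Likewise, the columns in $D$ have squared norm at most $2m$ except with probability $e^{-\Omega(m)}$. In that case the left side is Lipschitz in $(x,s)$ with a constant depending only on $\rho$. A net of bounded size thus gives $\prob(G_D^c)\le e^{-\Omega(m)}$. There are $e^{o(m)}$ sets $D$, so $G=\bigcap_DG_D$ has probability $1-o(1)$.

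Given $(x,s)$ as in the lemma, let $D=\{j:|x_j|>\rho\}$. Write $x=x_D+u$ with $x_D$ the restriction of $x$ to $D$, and put $v=\|u\|^2$ and $h=Ax_D+s\one$. Condition on the columns in $D$. The logarithm of the conditional expectation of $e^{\lambda\|Ax+s\one\|^2}$ is $\sum_r\phi_u(h_r)$. On $G_D$, inequality \eqref{phi} bounds this sum by $m(\Psi(v)+C\eta)$, where
\[
\Psi(v)=-\tfrac12\log(1-2\lambda v)+\frac{\lambda(1-v)}{1-2\lambda v},\qquad
\Psi'(v)=\frac{2\lambda^2(1-v)}{(1-2\lambda v)^2}\ge0.
\]
So $\Psi(v)\le\Psi(1)=-\frac12\log(1-2\lambda)$. Since $G\subset G_D$, the lemma follows after rescaling $\eta$.\hfill$\Box$

\section{The Test Vectors}\label{app:set}

\subsection{The Point Set: Proof of Lemma~\ref{lem:set}}

For a word $\omega=(j_1,\dots,j_k)$ write $x(\omega)=\sum_ie_{j_i}$. Put $\delta=d^{20}n^{-2}$, $L=2d(d+1)$ and $N=\lceil5L^2/\sqrt\delta\rceil$. In one \emph{round} we draw, for each length $0,\dots,d$, a list of $N$ prefixes and a list of $N$ suffixes of that length, all independent and uniform.

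Fix $k\le d$ and a set $\cB\subset[d]^k$ of density $\beta\ge\delta$. We claim that, with probability at least $1/2$, some prefix and some suffix of a round concatenate to a word in $\cB$.

For a uniform word, let $f_i$ be the conditional probability of $\cB$ given the first $i$ letters, and $g_i$ the conditional probability given the last $k-i$ letters. We have $f_0=\beta$ and $f_i\le df_{i-1}$, and $f_k=1$ on $\cB$. So each word in $\cB$ has an index $i$ with $\sqrt\beta\le f_i\le d\sqrt\beta$. One value of $i$ serves a subset of $\cB$ of density at least $\beta/(d+1)$. Fix this $i$.

By independence, $\ex f_ig_i=\beta^2$. The words with $f_ig_i>2(d+1)\beta$ therefore have density at most $\beta/(2(d+1))$. Removing them leaves a set $\cB'\subset\cB$ of density $\beta'\ge\beta/L$, on which both $f_i$ and $g_i$ are at most $L\sqrt\beta$.

Let $Z$ count the pairs of a prefix of length $i$ and a suffix of length $k-i$ whose concatenation lies in $\cB'$. Then $\ex Z=N^2\beta'$ and $\var Z\le N^2\beta'+2N^3\beta'L\sqrt\beta$. Chebyshev's inequality proves the claim:
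\[
\prob\{Z=0\}\le\frac{L}{N^2\beta}+\frac{2L^2}{N\sqrt\beta}\le\frac12.
\]

For any matrix $A$, the words of length $k$ for which $x(\omega)$ violates \eqref{jl} form a union of two sets of the form $\{\omega:x(\omega)^\top Mx(\omega)>0\}$, with $M\in\RR^{d\times d}$. These are positivity sets of a space of functions of dimension at most $d^2$, so they have VC dimension at most $d^2$. By Sauer's lemma \cite{sauer}, there are at most $(d^k+1)^{d^2}$ of them. Over all $k$ and $A$, the number of violation sets is thus at most $d(d^d+1)^{2d^2}$, which is less than $2^{d^4}$ for large $d$.

Hence some outcome of $d^4$ independent rounds hits every violation set of density at least $\delta$. Let $V_n$ contain $x(\omega)$ for each of its prefixes $\omega$, and $-x(\omega')$ for each of its suffixes $\omega'$. Every concatenation then corresponds to a difference of two points of $V_n$. This uses $O(d^9\delta^{-1/2})=O(n/d)$ points. Add $0,e_1,\dots,e_d$, and further arbitrary points up to a total of $n$.\hfill$\Box$

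\subsection{The Fourth Moment: Proof of Lemma~\ref{lem:four}}

Let $\|u\|=1$ and $1\le t\le\sqrt{2m}$. Put $D=\{j:\langle u,a_j\rangle>t\}$ and $k=\lceil8m/t^2\rceil$. For large $m$ we have $k\le10m/t^2\le d$.

Suppose that $|D|\ge k$, and condition on $J_1,\dots,J_k\in D$. Then $\ex\|X_k\|^2\le k+k^2/|D|\le2k$, so $\|X_k\|^2\le4k$ with conditional probability at least $1/2$. In that case
\[
\|AX_k\|^2>k^2t^2\ge8mk\ge2m\|X_k\|^2,
\]
which violates \eqref{jl}. Thus $(|D|/d)^k<2e^{-\alpha m}\le e^{-\alpha m/2}$, and so $|D|/d\le e^{-\alpha t^2/20}$. Allowing also for the case $|D|<k$, we get
\[
\frac{|D|}d\le e^{-\alpha t^2/20}+\frac{10m}{dt^2}.
\]
The same holds for $-u$, and $|\langle u,a_j\rangle|\le\sqrt{2m}$ for all $j$. Therefore
\[
\frac1d\sum_j\langle u,a_j\rangle^4\le1+8\int_1^\infty t^3e^{-\alpha t^2/20}\,dt+\frac{80m^2}d,
\]
which is bounded.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:steer}}\label{app:steer}

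We construct a new law for $(J_1,\dots,J_k)$ under which the event in the lemma is likely. We then bound its relative entropy with respect to the uniform law.

\subsection{Basic Relationships}

Let $Y(j)=a_j-b$. We write $\ex_Q$ for the average over a dummy index $j\sim Q$, and usually omit $j$. The hypotheses give
\[
\|b\|\le C,\qquad\ex_QY=0,\qquad\|Y\|^2\le Cm,\qquad\ex_Q\langle u,Y\rangle^4\le C\|u\|^4.
\]
In particular, $\Sigma=\ex_QYY^\top$ has bounded operator norm. By the Cauchy--Schwarz inequality, any function $h$ of $j$ and any matrix $M$ satisfy
\begin{equation}\label{basic}
\|\ex_Q[hY]\|^2\le C\,\ex_Qh^2,\qquad
\|\ex_Q[hYY^\top]\|_F^2\le Cm\,\ex_Qh^2,\qquad
\ex_Q(Y^\top MY)^2\le Cm\|M\|_F^2.
\end{equation}
For the second bound, note that the operator norm is at most $C(\ex_Qh^2)^{1/2}$. For the third, use $|Y^\top MY|\le\|Y\|\,\|MY\|$.

Fix a small $\nu>0$ and a large $R$. From now on, $C$ and the terms $O(\cdot)$ and $o(\cdot)$ may depend on $\nu$, $R$ and the constants in the lemma, but they are uniform in the time indices. Constants written $C_\nu$ do not depend on $R$.

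Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\nu$. Let $\Gamma$ invert $\Sigma$ on the range of $\Pi$ and vanish on its kernel, so that $\Sigma\Gamma=\Pi$ and $\Gamma\Sigma\Gamma=\Gamma$. Define
\[
c_l=\frac{T-1}{1+(T-1)l/k},\qquad v_i=\frac1{k^2}\sum_{l=1}^ic_l^2\;Y^\top\Gamma Y.
\]
The $c_l$ are bounded. The $v_i$ are deterministic functions of $j$, with $v_i\le C_\nu$ and $v_i-v_{i-1}\le C_\nu/m$.

Write $P_vf(z)=\ex f(z+\sqrt v\,\mathsf N)$, with $\mathsf N$ standard normal. Put
\[
\chi(z)=\exp(R\tanh(z/R)),\qquad w_i(z)=\frac{\chi(z)}{P_{v_i}\chi(0)}.
\]
Each $w_i$ takes values in $[e^{-2R},e^{2R}]$ and has bounded derivatives of every order. Moreover, $P_{v_i}w_i(0)=1$. As $R\to\infty$, the functions $\chi$, $\chi'$ and $\chi\log\chi$ converge locally uniformly to $e^z$, $e^z$ and $ze^z$, and they are dominated by $e^{2|z|}$. Consequently, with $\omega_i=P_{v_i}w_i'(0)$,
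\begin{equation}\label{trunc}
|\omega_i-1|\le\eta_R,\qquad\left|P_{v_i}(w_i\log w_i)(0)-\tfrac12v_i\right|\le\eta_R,
\end{equation}
where $\eta_R$ does not depend on $m,i,j$, and $\eta_R\to0$ as $R\to\infty$ for fixed $\nu$.

The new law is defined step by step, starting from $y_0=0$. Given $J_1,\dots,J_i$, put
\[
z_i=\langle y_i,Y\rangle,\qquad Z_i=\ex_Qw_i(z_i).
\]
Draw $J_{i+1}$ with density $w_i(z_i)/Z_i$ with respect to $Q$. Let $b_i$ and $\Sigma_i$ be the conditional mean and covariance of $Y(J_{i+1})$, and set
\[
\xi_{i+1}=Y(J_{i+1})-b_i,\qquad y_{i+1}=y_i+\frac{c_{i+1}}k\,\Gamma\xi_{i+1}.
\]
Below, $\ex$ and $L^2$ refer to this process, and $\ex_i$ is the conditional expectation after $i$ steps.

The conditional densities are at most $e^{4R}$. Hence $\|b_i\|\le C$, $\|\Sigma_i\|\le C$, $\|\xi_l\|^2\le Cm$ and $\ex_{l-1}\langle u,\xi_l\rangle^4\le C\|u\|^4$. For every $j$, the increments $\delta_l=z_l-z_{l-1}=c_l\langle\Gamma\xi_l,Y\rangle/k$ therefore satisfy
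\begin{equation}\label{incr}
\ex_{l-1}\delta_l=0,\qquad|\delta_l|\le C,\qquad\ex_{l-1}\delta_l^4\le Cm^{-2}.
\end{equation}

\subsection{Stability of the Covariance}

Define
\[
\varepsilon_i=\left(\tfrac1m\,\ex\|\Sigma_i-\Sigma\|_F^2\right)^{1/2},\qquad
\rho_i=m^{-1/4}+\frac1k\sum_{l=0}^{i-1}\varepsilon_l.
\]
Let $f$ be a deterministic function, possibly depending on $j$, whose first three derivatives are bounded by $C$. We claim that
\begin{equation}\label{ito}
f(z_i)-P_{v_i}f(0)=\sum_{l=1}^ig_l\delta_l+r,\qquad
g_l=P_{v_i-v_l}f'(z_{l-1}),\qquad\ex\,\ex_Qr^2\le C\rho_i^2.
\end{equation}

To see this, put $f_l=P_{v_i-v_l}f$. The left side of \eqref{ito} is the telescoping sum of the terms $f_l(z_l)-P_{v_l-v_{l-1}}f_l(z_{l-1})$. By Taylor's formula, each term equals
\[
g_l\delta_l+\tfrac12f_l''(z_{l-1})\left[\left(\delta_l^2-\ex_{l-1}\delta_l^2\right)+\frac{c_l^2}{k^2}\,Y^\top\Gamma(\Sigma_{l-1}-\Sigma)\Gamma Y\right]+O\left(|\delta_l|^3+m^{-3/2}\right).
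\]
We bound the three contributions to $r$ in the norm $(\ex\,\ex_Q(\cdot)^2)^{1/2}$.
\begin{itemize}
\item The first term in brackets gives a martingale, whose norm is $O(m^{-1/2})$ by \eqref{incr}.
\item The second term in brackets has norm at most $C\varepsilon_{l-1}/k$, by the last bound in \eqref{basic}.
\item We have $\sum_l\ex_{l-1}|\delta_l|^3\le Cm^{-1/2}$. The martingale $\sum_l(|\delta_l|^3-\ex_{l-1}|\delta_l|^3)$ has second moment at most $\sum_l\ex\,\delta_l^6\le C/m$.
\end{itemize}
This proves \eqref{ito}.

Write $h=f(z_i)-P_{v_i}f(0)$. We next show that, for any deterministic function $\Phi$ of $j$ with $\ex_Q\Phi^2\le C$,
\begin{equation}\label{avg}
\ex\left(\ex_Q[h\Phi]\right)^2\le C\rho_i^2,\qquad
\ex\left\|\ex_Q[hYY^\top]\right\|_F^2\le Cm\rho_i^2.
\end{equation}
The contribution of $r$ obeys these bounds, by the Cauchy--Schwarz inequality and \eqref{basic}. The remaining parts are martingales.

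In the first case the increments are $\frac{c_l}k\langle\Gamma\xi_l,\ex_Q[g_l\Phi Y]\rangle$. They have second moments $O(k^{-2})$, which sum to $O(1/m)$.

In the second case, let $\tilde Y$ and $\tilde g_l$ be the values of $Y$ and $g_l$ at an independent dummy index. The conditional expected squared Frobenius norm of an increment is
\[
\frac{c_l^2}{k^2}\,\ex_{Q\otimes Q}\left[g_l\tilde g_l\,\langle Y,\tilde Y\rangle^2\;Y^\top\Gamma\Sigma_{l-1}\Gamma\tilde Y\right]\le\frac{Cm^{3/2}}{k^2}.
\]
Here we used $\ex_{Q\otimes Q}\langle Y,\tilde Y\rangle^4\le Cm^2$ and $\ex_{Q\otimes Q}(Y^\top\Gamma\Sigma_{l-1}\Gamma\tilde Y)^2\le Cm$. The sum over $l$ is at most $Cm^{1/2}\le Cm\rho_i^2$. This proves \eqref{avg}.

Apply \eqref{avg} with $f=w_i$ and $\Phi=1$. It gives $\ex(Z_i-1)^2\le C\rho_i^2$. Since $Z_i\ge e^{-2R}$ and
\[
\Sigma_i-\Sigma=Z_i^{-1}\ex_Q\left[(w_i(z_i)-1)YY^\top\right]+(Z_i^{-1}-1)\Sigma-b_ib_i^\top,
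\]
it also gives $\varepsilon_i\le C\rho_i$. Thus $\rho_{i+1}\le(1+C/k)\rho_i$, and we conclude that
\begin{equation}\label{gron}
\rho_i+\varepsilon_i+\|Z_i-1\|_{L^2}\le Cm^{-1/4}\qquad\text{for all }0\le i<k.
\end{equation}

\subsection{The Drift}

Use \eqref{ito} with $f=w_i$. Since $\ex_QY=0$,
\[
Z_ib_i=\ex_Q[w_i(z_i)Y]=\sum_{l=1}^i\frac{c_l}k\,\ex_Q[g_lYY^\top]\,\Gamma\xi_l+\ex_Q[rY].
\]
The last term and $(Z_i-1)b_i$ are both $O(m^{-1/4})$ in $L^2$.

We have $g_l=\bar f(z_{l-1})$ for the function $\bar f=P_{v_i-v_l}w_i'$, and
\[
P_{v_{l-1}}\bar f(0)=P_{v_i-(v_l-v_{l-1})}w_i'(0)=\omega_i+O(1/m).
\]
Apply \eqref{avg} to $\bar f$ at time $l-1$. It shows that $D_l=\ex_Q[(g_l-\omega_i)YY^\top]$ satisfies $\ex\|D_l\|_F^2\le Cm^{1/2}$. The matrix $D_l$ is determined by the first $l-1$ steps. Hence $\sum_l\frac{c_l}kD_l\Gamma\xi_l$ is a martingale, and its second moment is $O(m^{-1/2})$. It follows that
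\[
\left\|b_i-\ex_Q[\omega_iYY^\top]\,y_i\right\|_{L^2}=O(m^{-1/4}).
\]

By \eqref{trunc}, the matrix $\ex_Q[\omega_iYY^\top]$ is within $\eta_R\|\Sigma\|$ of $\Sigma$ in operator norm. By \eqref{gron},
\[
\ex\|y_i\|^2=\frac1{k^2}\sum_{l\le i}c_l^2\,\ex\tr(\Gamma^2\Sigma_{l-1})\le C_\nu+o(1).
\]
Therefore
\begin{equation}\label{drift}
\|b_i-\Sigma y_i\|_{L^2}\le C_\nu\eta_R+o(1).
\end{equation}

\subsection{The Norm of the Sum}

We have $AX_k=kb+\sum_{l=1}^k(\xi_l+b_{l-1})$ and $\sum_{i=0}^{k-1}\Sigma y_i=\sum_{l=1}^k(1-l/k)c_l\Pi\xi_l$. So \eqref{drift} gives
\[
\frac{AX_k}{\sqrt k}=\sqrt k\,b+S+U,\qquad
S=\frac1{\sqrt k}\sum_{l=1}^kG_l\xi_l,\qquad G_l=\mathrm{Id}+(1-l/k)c_l\Pi,
\]
where $\|U\|_{L^2}\le(C_\nu\eta_R+o(1))\sqrt m$.

Let $S_l$ denote the partial sums of $S$. The difference $\|S\|^2-\frac1k\sum_l\tr(G_l^2\Sigma_{l-1})$ is the sum of the martingale increments
\[
\frac1k\left(\|G_l\xi_l\|^2-\ex_{l-1}\|G_l\xi_l\|^2\right)+\frac2{\sqrt k}\langle S_{l-1},G_l\xi_l\rangle.
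\]
Each has second moment $O(1)$, so the difference is $O(\sqrt m)$ in $L^2$. By \eqref{gron}, replacing each $\Sigma_{l-1}$ by $\Sigma$ changes it by $O(m^{3/4})$ in $L^2$. Also, $\sqrt k\langle b,S\rangle$ is $O(\sqrt m)$ in $L^2$.

On the range of $\Pi$, the matrix $G_l$ acts as the scalar $T/(1+(T-1)l/k)$, and
\[
\int_0^1\frac{T^2\,ds}{(1+(T-1)s)^2}=T.
\]
On the kernel of $\Pi$ it is the identity, and $\Sigma$ has trace at most $\nu m$ there. Since $\tr\Sigma=m\theta-\|b\|^2$, with probability $1-o(1)$ we have
\[
\left|\tfrac1m\|\sqrt k\,b+S\|^2-T\theta-\gamma\|b\|^2\right|\le|T-1|\nu+o(1).
\]

Finally, every index has conditional probability at most $C/d$ at every step. So $\|X_k\|^2\ge k$ and $\ex\|X_k\|^2\le k+Ck^2/d$, which shows that $\|X_k\|^2/k\to1$ in probability.

Let $\mathcal E$ be the event in the lemma, and let $\eta'\in(0,1)$. Choose first $\nu$ small and then $R$ large. By the estimates above and Markov's inequality for $U$, the event $\mathcal E$ has probability at least $1-\eta'$ under the new law, for all large $m$.

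\subsection{The Relative Entropy}

Let $\Phi(j)=\log(dQ(j))$ on the support of $Q$. Then $\ex_Q\Phi=H$. Also $\ex_Q\Phi^2\le C$, because $u\log^2u$ is bounded on bounded intervals. By the chain rule, the relative entropy of the new law with respect to the uniform law on $[d]^k$ is
\[
\mathcal D=\sum_{i=0}^{k-1}\ex\left[Z_i^{-1}\,\ex_Q\big[w_i(z_i)\log w_i(z_i)+w_i(z_i)\Phi\big]-\log Z_i\right].
\]
Apply the first bound of \eqref{avg} to $w_i\log w_i$ with weight $1$, and to $w_i$ with weight $\Phi$. By \eqref{trunc} and \eqref{gron}, the $i$-th term is at most $\frac12\ex_Qv_i+H+\eta_R+o(1)$. Since $\ex_Q[Y^\top\Gamma Y]=\tr\Pi\le m$,
\[
\frac12\sum_{i=0}^{k-1}\ex_Qv_i\le\frac m{2k}\sum_{l=1}^k\left(1-\frac lk\right)c_l^2
=\frac m2\int_0^1\frac{(1-s)(T-1)^2}{(1+(T-1)s)^2}\,ds+o(m)=mI(T)+o(m).
\]
Thus $\mathcal D\le m(I(T)+\gamma H+\gamma\eta_R+o(1))$.

The data-processing inequality, applied to the indicator of $\mathcal E$, now bounds the probability of $\mathcal E$ under the uniform law:
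\[
(1-\eta')\log\frac1{\prob(\mathcal E)}\le\mathcal D+\log2.
\]
Since $H$ is bounded, the lemma follows by taking $\eta'$ small and $R$ large.\hfill$\Box$

\end{document}
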